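\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\T}{^{\mathsf T}}

\title{Overfitting in $L2$-regularized convex generalized linear models:\\
an exact theory beyond Gaussian universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact theories of overfitting, for a number $p$ of covariates proportional to the number $N$ of samples, generally require covariates that are Gaussian, strongly concentrated, or built from independent factors. Here we remove such requirements for generalized linear models with convex losses, a fixed $L2$ penalty and fixed auxiliary parameters. We assume independent samples, a covariate second moment matrix of bounded norm, a moment bound on the loss, and an overlap condition: the expected number of other samples whose normalized inner product with a given sample exceeds any fixed level tends to zero. This condition holds for every covariate distribution whose one-dimensional marginals have a uniformly bounded moment of order greater than two. We prove that the minimal regression cost is given by a variational formula whose order parameters are a vector and two $p\times p$ matrices. Its optimizer gives the mean and covariance of the estimator, in normalized norms. The prediction for a typical new sample is asymptotically Gaussian, with a variance that depends on that sample. For covariate vectors of length $O(\sqrt p)$, the overlap condition is also necessary for the formula to hold for all such losses and penalties. For logistic regression without offset, with covariates of that length and Gaussian true coefficients, we show that the bias is linear in the true coefficients. When the second moment matrix is well conditioned we obtain the matrix that removes this bias.
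\end{abstract}

\section{Introduction}

Regression is now routinely applied to data sets $\{(z_1,s_1),\ldots,(z_N,s_N)\}$ in which the dimension $p$ of the covariate vectors $z_i$ is comparable to the number $N$ of samples. In a generalized linear model (GLM) the outcome $s$ depends on $z$ through a single combination $\beta\cdot z/\sqrt p$. The association vector $\beta$ is commonly estimated by maximum a posteriori probability (MAP) regression with an $L2$ prior. If $p/N$ stays positive, the estimator overfits. It has a bias and a noise that are both as large as the signal, and one needs a quantitative theory of both before one can correct it.

Coolen, Sheikh, Mozeika, Aguirre-Lopez and Antenucci \cite{Coolen} derived such a theory for arbitrary GLMs with the replica method. Their aim was to cover \emph{row-independent} data, meaning independent samples from a general distribution $p(z)$. One step of their calculation assumes that the projections of $z$ on the replicas of $\beta$ are jointly Gaussian. From that step on, $p(z)$ enters only through its covariance matrix, and the order parameters are a few scalars. This leaves open what the theory of general row-independent data is.

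The rigorous literature answers this question for special families. For Gaussian covariates the scalar equations have been proved by Gaussian comparison and by message passing \cite{TAH,SurCandes,Loureiro}. Universality theorems transfer them to covariates whose projections are Gaussian on a suitable set of directions \cite{HuLu,MontanariSaeed}. Different equations are needed for elliptical covariates \cite{ElKaroui}, for finite Gaussian mixtures \cite{Mixtures,Dandi} and for linear factor mixtures \cite{MaiLiao}. Yaakoubi et al \cite{Yaakoubi} proposed, by a heuristic extension of Gaussian comparison, a formula for data with concentration of Lipschitz observables. It has one vector order parameter and finitely many scalar ones, as does its extension to general convex penalties \cite{Zhang}. In these theories the quadratic forms $z\cdot Bz/p$ are effectively deterministic, possibly after conditioning on a class label or a scale factor. This is also the property behind the Marchenko--Pastur law \cite{Yaskov}. It need not hold in a heterogeneous population, where different samples may excite different groups of covariates in a continuum of ways.

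A different route was proposed by Malzahn and Opper \cite{MalzahnOpper}, in the spirit of the adaptive TAP method \cite{OpperWinther}. They combined replicas with a Gaussian variational approximation, and obtained order parameters that are functions of the input point. Our equations are essentially of their type. They were put forward as an approximation, and we know of no earlier result that says for which data they are exact.

In this paper we settle that question for convex losses with an $L2$ penalty, under a bound on the covariate second moments and a moment bound on the loss. We prove a variational formula with matrix order parameters whenever a typical sample is nearly orthogonal to all the other samples. For covariate vectors of length $O(\sqrt p)$ we show that this condition is necessary as well. We assume no independence between covariates, no concentration of quadratic forms and no Gaussianity of projections, and the regression model need not be correctly specified.

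The proof rests on one observation. Near-orthogonality does not make quadratic forms concentrate, but it does make them few: up to small errors there are only $e^{o(N)}$ functions $z\mapsto z\cdot Bz/p$ with $\|B\|\le1$. Concentration of measure on the space of data sets is strong enough to single out one of these for the inverse Hessian of the regression problem, and another for the noise. These functions therefore self-average and can serve as order parameters. We combine this with the leave-one-out method, used as in \cite{ElKaroui}, and with a convexity argument showing that every approximate solution of the resulting equations is close to the global optimum.

In section 2 we state the variational formula, its order parameter equations and its range of validity. Section 3 describes the statistics of the inferred parameters. Section 4 treats linear, logistic and Cox regression, and section 5 discusses what remains open. The proofs of the theorems are in the appendices.

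\section{General theory for row-independent data}

\subsection{Definitions and assumptions}

The samples $\omega_i=(z_i,s_i)$, with $z_i\in\R^p$, are independent and identically distributed. Their law may depend on $N$. Each sample defines a loss $\ell(\xi)=\ell(\xi,\omega)$. For a GLM this is $-\log p(s|\xi,\theta)$ plus a term independent of $\xi$, with the auxiliary parameters $\theta$ held fixed. With $x=z/\sqrt p$, the MAP estimator $\hat\beta$ is the minimizer of
\begin{equation}
H(\beta)=\eta|\beta|^2+\sum_{i=1}^N\ell_i(x_i\cdot\beta).
\end{equation}
Throughout, $\eta>0$ is fixed and $N\to\infty$ with $p/N\to\zeta\in(0,\infty)$.

We write $\E$ for the average over the data. Brackets $\bra\ldots\ket$ denote the average over a fresh sample $\omega$, a standard Gaussian variable $g$ and, where it occurs, an independent copy $x'$ of $x$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Constants $C$ do not depend on $N$ and may change from line to line. Our assumptions are as follows.
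\begin{itemize}
\item[(A1)] The matrix $A=\bra zz\T\ket$ obeys $\|A\|\le C$.
\item[(A2)] Each $\ell:\R\to[0,\infty)$ is convex, and $\bra\ell(x\cdot\beta+c)^2\ket\le\exp[C(1+|\beta|^2/N)]$ for all $\beta\in\R^p$ and $|c|\le1$.
\item[(A3)] $N\Prob(|x\cdot x'|>\delta)\to0$ for every $\delta>0$.
\end{itemize}
For uniformly Lipschitz losses with $\bra\ell(0)^2\ket\le C$, the moment bound in (A2) follows from (A1). Conditions (A1) and (A3) both hold if
\begin{equation}
\sup_{|u|=1}\bra|u\cdot z|^q\ket\le C\qquad\text{for some fixed }q>2,
\label{eq:moment}
\end{equation}
because then $\bra|x\cdot x'|^q\ket\le Cp^{-q/2}\bra|x'|^q\ket\le Cp^{-q/2}$. Note that (\ref{eq:moment}) is preserved under arbitrary mixing of distributions.

By (A1) we have $N\bra(x\cdot x')^2\ket\le C$. Hence, if $|x|\le C$, condition (A3) is equivalent to
\begin{equation}
\varepsilon:=N\bra(x\cdot x')^4\ket\to0 .
\label{eq:eps}
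\end{equation}
The number $\varepsilon$ has the unbiased estimate $(N-1)^{-1}\sum_{i\ne j}(x_i\cdot x_j)^4$.

\subsection{The variational formula}

For $\tau>0$ let
\begin{equation}
M(h,\tau)=\min_\xi\Big\{\ell(\xi)+\frac{(\xi-h)^2}{2\tau}\Big\},
\end{equation}
with minimizer $\xi(h,\tau)$. We put $M(h,0)=\ell(h)$ and $\xi(h,0)=h$. The order parameters are a vector $\mu\in\R^p$ and two symmetric $p\times p$ matrices $\Xi\ge0$ and $\chi>0$. They assign to each sample a noise amplitude, a cavity field and a susceptibility,
\begin{equation}
v=(x\cdot\Xi x)^{1/2},\qquad h=x\cdot\mu+vg,\qquad \tau=x\cdot\chi x .
\label{eq:fields}
\end{equation}
We define
\begin{align}
\Psi(\mu,\Xi,\chi)&=\eta|\mu|^2+\eta\Tr\Xi-\tfrac12\Tr(\chi^{-1}\Xi)+N\bra M(h,\tau)\ket,\\
\Phi(\mu,\Xi)&=\sup_{\chi>0}\Psi(\mu,\Xi,\chi).
\end{align}
These functions are deterministic and involve the law of a single sample only.

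\begin{theorem}\label{thm:value}
Under (A1)--(A3), $\ \E\,\big|\min_\beta H(\beta)-\inf_{\mu,\Xi}\Phi(\mu,\Xi)\big|=o(N)$.
\end{theorem}

If the data come from the model with parameters $(\beta^\star,\theta)$, the overfitting measure of \cite{Coolen} at fixed $\theta$ is $N^{-1}[\min H-H(\beta^\star)]$. Theorem \ref{thm:value} gives its average, since $\E H(\beta^\star)$ is explicit.

\subsection{Order parameter equations}

For twice differentiable losses we write, with $\xi=\xi(h,\tau)$,
\begin{equation}
\alpha=\ell'(\xi),\qquad \kappa=\frac{\partial\alpha}{\partial h}=\frac{\ell''(\xi)}{1+\tau\ell''(\xi)},\qquad\text{so that}\quad\xi=h-\tau\alpha .
\end{equation}
The stationarity conditions of $\Psi$ are then
\begin{equation}
2\eta\mu=-N\bra\alpha x\ket,\qquad
\chi^{-1}=2\eta I+N\bra\kappa\,xx\T\ket,\qquad
\Xi=N\chi\bra\alpha^2xx\T\ket\chi .
\label{eq:RS}
\end{equation}
We call a model \emph{regular} if, for a constant $R$,
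\begin{equation}
|x|\le R,\qquad|\ell'|\le R,\qquad0\le\ell''\le R,\qquad|\ell'''|\le R\ell'' .
\label{eq:regular}
\end{equation}
The last inequality is the self-concordance condition of \cite{Bach}. The next result holds at finite $N$ and does not need (A3).

\begin{proposition}\label{prop:RS}
Assume (A1), and let the losses be convex, nonnegative and twice continuously differentiable, with $\ell''$ bounded and $\bra\ell(0)\ket<\infty$. If $(\mu,\Xi,\chi)$ solves (\ref{eq:RS}), then $(\mu,\Xi)$ is the unique minimizer of $\Phi$, and $\min\Phi=\Psi(\mu,\Xi,\chi)$. For regular models a solution exists.
\end{proposition}

\subsection{Necessity of the overlap condition}

\begin{theorem}\label{thm:converse}
Assume (A1) and $|x|\le C$. Let $s$ be standard Gaussian and independent of $z$, and let $\ell(\xi)=\frac12(s-\xi)^2$. For $t=1/2\eta$ below a constant independent of $N$,
\begin{equation}
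\E\min H-\inf\Phi=\tfrac12N\big[\varepsilon t^4+O(t^5)+O(N^{-1})\big].
\label{eq:gap}
\end{equation}
If (A3) fails, then for every sufficiently large $\eta$ the conclusion of Theorem \ref{thm:value} fails for this loss, and also for a regular model that satisfies (A2).
\end{theorem}

So, among covariate distributions with (A1) and $|x|\le C$, the variational formula holds for all penalties and all losses obeying (A2) if and only if $\varepsilon\to0$.

\section{Statistics of the inferred association parameters}

\subsection{Mean, covariance and predictions}

We write $W_1$ for the Wasserstein distance of order one.

\begin{theorem}\label{thm:law}
Assume (A1)--(A3), and let $\Phi(\mu,\Xi)\le\inf\Phi+o(N)$. Then:
\begin{itemize}
\item[(i)] $|\E\hat\beta-\mu|^2+\|\Cov\hat\beta-\Xi\|_1=o(N)$.
\item[(ii)] If $\nu_x$ is the law over data sets of the prediction $x\cdot\hat\beta$ at a fixed new point $x$, then
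\[
\big\bra W_1\big(\nu_x,\ \mathcal N(x\cdot\mu,\,x\cdot\Xi x)\big)\big\ket\to0 .
\]
\item[(iii)] If $\phi(\xi,\omega)$ is bounded by $1$ and $1$-Lipschitz in $\xi$, then $\bra\phi(x\cdot\hat\beta,\omega)\ket-\bra\phi(h,\omega)\ket\to0$ in probability.
\end{itemize}
\end{theorem}

The natural size of $|\mu|^2$ and $\Tr\Xi$ is $N$, so (i) determines bias and noise to leading order. Part (ii) is a central limit theorem over the training data, at fixed $x$. The law of $x\cdot\hat\beta$ over new samples, which by (iii) fixes the generalization error, is a mixture of these Gaussians and can be far from Gaussian.

\subsection{Relation to the scalar theory}

The equations of \cite{Coolen} arise formally from (\ref{eq:RS}) after three simplifications. One replaces $\tau$ and $v^2$ by their averages, takes $(x\cdot\beta^\star,x\cdot\mu)$ to be Gaussian, and treats $\kappa$ and $\alpha^2$ as uncorrelated with $xx\T$. In the notation of that paper, $\tilde g=\bra\kappa\ket/\zeta$ and $|\tilde f|=\bra\alpha^2\ket/\zeta$, and then
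\begin{equation}
\chi=(2\eta I+\tilde gA)^{-1},\qquad \tilde u^2=p^{-1}\Tr(A\chi),\qquad\Xi=|\tilde f|\,\chi A\chi .
\end{equation}
In general the matrices $\bra\kappa xx\T\ket$ and $\bra\alpha^2xx\T\ket$ are not proportional to $A$, and the covariance matrix no longer determines the overfitting. We give an example in section \ref{sec:linear}.

\section{Applications to three regression models}

\subsection{Linear regression}\label{sec:linear}

Let $\ell(\xi)=(s-\xi)^2/2\Sigma^2$, where $s$ equals $x\cdot\beta^\star$ plus independent centred Gaussian noise of variance $\Sigma^{\star2}$, and $|\beta^\star|^2\le Cp$. All three assumptions follow from (\ref{eq:moment}) with $q=4$. Here $\kappa=1/(\Sigma^2+\tau)$ and $\alpha=\kappa(h-s)$, so (\ref{eq:RS}) becomes
\begin{gather}
\chi^{-1}=2\eta I+N\Big\bra\frac{xx\T}{\Sigma^2+x\cdot\chi x}\Big\ket,\qquad\mu=(I-2\eta\chi)\beta^\star,
\label{eq:linear}\\
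\Xi=N\chi\Big\bra\kappa^2\big[\Sigma^{\star2}+(x\cdot(\mu-\beta^\star))^2+x\cdot\Xi x\big]xx\T\Big\ket\chi .
\end{gather}
The equation for $\chi$ has a solution by Brouwer's theorem. The equation for $\Xi$ is affine. Its linear part preserves positivity and, since $\kappa\tau\le1$, maps $\chi$ to a matrix below $\chi-2\eta\chi^2$. It is therefore solved by a convergent Neumann series, and Proposition \ref{prop:RS} applies. We see that the shrinkage is governed by a scatter matrix in which samples of high leverage are weighted down.

As an example, let $\sigma$ be uniform on $\{-1,1\}^{p/2}$. Take $z=(\sigma,0)/\sqrt{q_1}$ with probability $q_1$ and $z=(0,\sigma)/\sqrt{q_2}$ with probability $q_2=1-q_1$. Then $A=I$, so the scalar theory predicts that $\E\hat\beta$ is parallel to $\beta^\star$. Equation (\ref{eq:linear}) is solved by a matrix equal to $\chi_kI$ on block $k$, where
\begin{equation}
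1=2\eta\chi_k+\frac Np\,\frac{\chi_k}{\Sigma^2+\chi_k/2q_k}.
\end{equation}
The root decreases strictly with $q_k$. For $q_1\neq q_2$ the two halves of $\beta^\star$ are thus shrunk by different factors, although the covariates are uncorrelated.

\subsection{Logistic regression and its correction}

Let $s=\pm1$, $p(s|\xi)=e^{s\xi}/2\cosh\xi$ and $\ell=-\log p(s|\xi)$. For a fixed $\beta^\star$, the relation between $\mu$ and $\beta^\star$ in (\ref{eq:RS}) is nonlinear. For a typical $\beta^\star$ it becomes linear.

For a $p\times p$ matrix $Q$, let $\bra\!\bra\ldots\ket\!\ket$ denote the average over independent $z$, $g$ and $b\sim\mathcal N(0,S^2I)$, and over $s\sim p(s|x\cdot b)$. The fields are those of (\ref{eq:fields}) with $\mu=Qb$. Consider the equations
\begin{gather}
\chi^{-1}=2\eta I+N\bra\!\bra\kappa\,xx\T\ket\!\ket,\qquad
\Xi=N\chi\bra\!\bra\alpha^2xx\T\ket\!\ket\chi,\nonumber\\
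Q=N\chi\,\bra\!\bra\alpha\,[\tanh(x\cdot b)-s]\,xx\T\ket\!\ket .
\label{eq:logistic}
\end{gather}
They involve only $p(z)$, $N$, $\eta$ and the signal amplitude $S$.

\begin{theorem}\label{thm:logistic}
Assume (A1), (A3) and $|x|\le C$. Let $\beta^\star\sim\mathcal N(0,S^2I)$ with $S$ fixed, and let the outcomes follow the logistic model with parameter $\beta^\star$. Then (\ref{eq:logistic}) has a solution, and for any solution
\begin{equation}
N^{-1}\big|\E[\hat\beta\,|\,\beta^\star]-Q\beta^\star\big|^2+N^{-1}\big\|\Cov[\hat\beta\,|\,\beta^\star]-\Xi\big\|_1\to0
\end{equation}
in probability. If also $\|A^{-1}\|\le C$, then $\|Q^{-1}\|\le C$, and the mean squared bias per component of the corrected estimator $Q^{-1}\hat\beta$ tends to zero in probability.
\end{theorem}

This extends the debiasing rule of \cite{Coolen}, in which $Q$ is proportional to $(2\eta I+\tilde gA)^{-1}A$. Where that rule needs $A$ and $S$, the present one needs $p(z)$ and $S$.

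\subsection{Cox regression with a given base hazard}

Here $s=(t,r)$, with $r=1$ for an event at time $t$ and $r=0$ for censoring. With a given integrated base hazard $\Lambda$, the loss is
\begin{equation}
\ell(\xi)=\Lambda(t)e^\xi-r\,[\xi+1+\log\Lambda(t)]\ \ge0 .
\end{equation}
Suppose that $\bra e^{u\cdot z}\ket\le Ce^{C|u|^2}$ for all $u\in\R^p$, and that $\bra\Lambda(t)^4+r\log^4\Lambda(t)\ket\le C$. Then (\ref{eq:moment}) holds, and (A2) follows from the Cauchy--Schwarz inequality. Theorems \ref{thm:value} and \ref{thm:law} therefore apply, whatever the censoring mechanism and whether or not $\Lambda$ is the true base hazard.

\section{Discussion}

For convex GLMs with an $L2$ penalty, an exact mean-field description of overfitting needs very little structure in the covariates. Given the moment bounds (A1) and (A2), it is enough that samples have no close neighbours in the data set. For bounded $|x|$ this is also necessary. The price of this generality is that the susceptibility and the noise amplitude vary from sample to sample. Some members of a population can then be overfitted much more than others, and the correction of the bias depends on more than the covariance matrix.

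Our results have several limits. The penalty is fixed and positive, so maximum likelihood is not covered. Auxiliary parameters are held fixed: Theorem \ref{thm:value} gives the profile of the MAP cost at each $\theta$, but we have not treated the joint estimation of a function such as the base hazard. Condition (A1) excludes diverging eigenvalues of $A$, which the spectral conditions of \cite{Coolen} allow. The statements on $\hat\beta$ concern normalized norms rather than a prescribed component, and we give no rates. For applications, the main open problem is to estimate $Q$ and $\Xi$ when $p(z)$ is known only through the $N$ observed samples.

\appendix

\section{Self-averaging and Gaussianity of the cavity fields}\label{app:cavity}

Except in Appendix \ref{app:converse} we set $2\eta=1$, by rescaling $\beta\to\sqrt{2\eta}\,\beta$ and $x\to x/\sqrt{2\eta}$. From now on $\E$ averages over all randomness, and $\E_D$ over the data only. In this appendix the model is regular and obeys (A1)--(A3). Since all statements hold along arbitrary sequences, they are uniform in the choice of the indices and bounded matrices that occur in them.

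\subsection{Preparation}

For a set $D$ of at most $N$ independent samples, let $\beta(D)$ be the minimizer of the cost, and put
\[
d_j=\ell_j''(x_j\cdot\beta(D)),\qquad\Gamma(D)=\Big(I+\sum_{j\in D}d_jx_jx_j\T\Big)^{-1}.
\]
We write $D+\omega$ for $D$ with a fresh sample added. Nonnegativity of the losses and strong convexity give
\begin{equation}
\|\Gamma\|\le1,\qquad|\beta(D)|^2\le2\sum_{j\in D}\ell_j(0),\qquad|\beta(D+\omega)-\beta(D)|\le R^2 .
\label{eq:basic}
\end{equation}
By (\ref{eq:regular}), the functions $\xi,\alpha,\kappa$ are uniformly Lipschitz in $(h,\tau)$, and $\alpha,\kappa$ are bounded.

A \emph{probe} is a random vector $y$, independent of the data, such that $|y|\le C$, $N\bra yy\T\ket\le CI$ and $N\bra(y\cdot y')^4\ket\to0$ for an independent copy $y'$. The second property alone implies, for any vector $u$, matrix $B$ and random scalar $e$,
\begin{equation}
\bra(y\cdot u)^2\ket\le\frac{C|u|^2}N,\qquad\bra|y\cdot By|\ket\le\frac{C\|B\|_1}N,\qquad|N\bra ey\ket|^2\le CN\bra e^2\ket .
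\label{eq:second}
\end{equation}
The tensor $T_y=\bra y^{\otimes4}\ket$ has squared Euclidean norm $|T_y|^2=\bra(y\cdot y')^4\ket=o(1/N)$. If $\|B\|\le1$ then $B^{\otimes4}$ is a contraction. The Cauchy--Schwarz inequality therefore gives, for independent $x,y$ and fixed vectors $x_j$,
\begin{equation}
\bra(y\cdot Bx)^4\ket\le|T_y||T_x|,\qquad
\sum_j\bra(y\cdot Bx_j)^4\ket\le|T_y|\Big(\sum_{j,k}(x_j\cdot x_k)^4\Big)^{1/2}.
\label{eq:fourth}
\end{equation}
In the second inequality $B$ may depend on the $x_j$. By (\ref{eq:eps}) and the first inequality, $Bx$ is a probe for every deterministic $B$ of bounded norm.

\begin{lemma}\label{lem:add}
Write $\beta=\beta(D)$ and $\Gamma=\Gamma(D)$, and evaluate $\xi,\alpha,\kappa$ at $(h,\tau)=(x\cdot\beta,\,x\cdot\Gamma x)$. Then
\[
\beta(D+\omega)=\beta-\alpha\Gamma x+r,\qquad\Gamma(D+\omega)=\Gamma-\kappa\,\Gamma xx\T\Gamma+F,
\]
with $\E|r|^2\to0$ and $\E\|F\|^2\to0$.
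\end{lemma}

\begin{proof}
Put $\beta^\circ=\beta-\alpha\Gamma x$ and $w_j=-\alpha\,x_j\cdot\Gamma x$. Then $|w_j|\le C$. Since $\E\sum_{j,k}(x_j\cdot x_k)^4\le CN$, inequality (\ref{eq:fourth}) gives $\E\sum_jw_j^4\to0$.

We have $x\cdot\beta^\circ=\xi$, and $\beta$ is stationary for the old cost. So the gradient of the new cost at $\beta^\circ$ equals $\sum_jq_jx_j$, where
\[
q_j=\ell_j'(x_j\cdot\beta+w_j)-\ell_j'(x_j\cdot\beta)-d_jw_j .
\]
By (\ref{eq:regular}), $\ell''$ changes by at most a factor $e^{R|w|}$ over a distance $|w|$. This has two consequences. First, $|q_j|\le Cd_jw_j^2$. Second, the Hessian of the new cost is at least $\Gamma^{-1}/C$ on the segment from $\beta^\circ$ to $\beta(D+\omega)$, because this segment lies within distance $R^2$ of $\beta$. Hence
\[
r\cdot\Gamma^{-1}r\le C\Big|\sum_jq_j\,x_j\cdot r\Big|\le C\Big(\sum_jd_jw_j^4\Big)^{1/2}(r\cdot\Gamma^{-1}r)^{1/2},
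\]
so that $|r|^2\le C\sum_jw_j^4$.

The variable $\lambda=\max_j|w_j|+|r|$ is bounded and tends to zero in probability. The matrix $\Gamma(D+\omega)^{-1}$ lies between the two matrices $e^{\pm C\lambda}[\Gamma^{-1}+\ell''(\xi)xx\T]$. Inverting with the Sherman--Morrison formula gives $\|F\|\le C\lambda$.
\end{proof}

\subsection{Stability under changes of the data}

Under our assumptions the data matrix need not have bounded norm. The following substitute is proved by the smoothing argument used for margin bounds \cite{PAC}.

\begin{lemma}\label{lem:margin}
$Z(D)=\sup_{|u|\le\sqrt N}N^{-1}\sum_{j\in D}|x_j\cdot u|^{3/2}$ obeys $\E Z\le C$.
\end{lemma}

\begin{proof}
Fix $t\ge1$. Put $n(b)=\#\{j:|x_j\cdot b|>t\}$, $q(b)=\Prob(|x\cdot b|>t)$ and $\pi_u=\mathcal N(u,t^{7/4}I)$. The Gibbs variational inequality gives, for all $u$,
\[
\int(n-2Nq)\,d\pi_u\le\tfrac12|u|^2t^{-7/4}+\log\int e^{n-2Nq}\,d\pi_0 .
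\]
The last term does not depend on $u$. Its mean is at most zero, by Jensen's inequality and $\E e^{n(b)}\le e^{2Nq(b)}$. By symmetry of the Gaussian, $\int n\,d\pi_u\ge n(u)/2$. For $|u|\le\sqrt N$ we also have
\[
\int q\,d\pi_u\le\Prob(|x\cdot u|>t/2)+\Prob(Rt^{7/8}|g|>t/2)\le Ct^{-2}.
\]
Thus $\E\sup_{|u|\le\sqrt N}n(u)\le CNt^{-7/4}$. Now use $|a|^{3/2}\le1+\frac32\int_1^\infty t^{1/2}\,1\{|a|>t\}\,dt$.
\end{proof}

Let $D$ and $D'$ differ in a set $\mathcal I$ of at most $\delta N$ positions, with $\delta\le1$, and let $Z(D),Z(D')\le Z$ for some $Z\ge1$. For $\Delta=\beta(D)-\beta(D')$, strong convexity and H\"older's inequality give
\[
|\Delta|^2\le R\sum_{j\in\mathcal I}\big(|x_j\cdot\Delta|+|x_j'\cdot\Delta|\big)\le2RZ^{2/3}\delta^{1/3}\sqrt N\,|\Delta| .
\]
Moreover $\|\Gamma-\Gamma'\|_1\le\|\Gamma^{-1}-\Gamma'^{-1}\|_1\le C\delta N+C\sum_{j\notin\mathcal I}|x_j\cdot\Delta|$, and the last sum is at most $Z^{2/3}\sqrt N|\Delta|$. Hence
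\begin{equation}
N^{-1/2}|\beta(D)-\beta(D')|+N^{-1}\|\Gamma(D)-\Gamma(D')\|_1\le CZ^{4/3}\delta^{1/3}.
\label{eq:continuity}
\end{equation}

Let $B$ be a $p\times p$ matrix that depends on at most $2N$ independent samples. We call $B$ \emph{stable} if $\|B\|\le C$ and the following holds. For each $\gamma>0$ there are a $\delta>0$, independent of $N$, and an event $\mathcal G$ of probability at least $1-\gamma$, such that $\|B-B'\|_1\le\gamma N$ for any two configurations in $\mathcal G$ that differ in at most $\delta N$ samples. Products of stable matrices are stable. By (\ref{eq:continuity}), Lemma \ref{lem:margin} and Markov's inequality, $\Gamma$ is stable.

\subsection{Self-averaging of quadratic forms}

The next lemma is the central step. Covering a set by counting large eigenvalues is a device familiar from mean-field theory \cite{BasakMukherjee}. Here we apply it to the fourth moment operator.

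\begin{lemma}\label{lem:self}
If $B$ is stable and $y$ is a probe, then $\E\,[\,y\cdot(B-\E B)y\,]^2\to0$.
\end{lemma}

\begin{proof}
Define the seminorm $\|B\|_y^2=\bra(y\cdot By)^2\ket$. It is the quadratic form of $T_y$, viewed as a positive operator on $p\times p$ matrices with the Frobenius product. Fix $\gamma\in(0,\frac12)$. The squared eigenvalues of $T_y$ sum to $o(1/N)$, so only $o(N)$ eigenvalues exceed $\gamma/N$. Let $\Pi$ project on the corresponding eigenvectors.

For $\|B\|\le C$ we have $\|B-\Pi B\|_y^2\le\gamma\|B\|_F^2/N\le C\gamma$, while $\Pi B$ lies in a $\|\cdot\|_y$-ball of radius $C$ in a space of dimension $o(N)$. The set $\{\|B\|\le C\}$ can thus be covered by $e^{o(N)}$ balls of $\|\cdot\|_y$-radius $C\sqrt\gamma$. Take $\delta$ and $\mathcal G$ from the definition of stability. For the centre $B_0$ of one of the balls, the event
\[
\mathcal E=\mathcal G\cap\{\|B-B_0\|_y\le C\sqrt\gamma\}
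\]
has probability $e^{-o(N)}$.

On a product of $m$ probability spaces, the bounded differences inequality \cite{McDiarmid} gives $\Prob(\mathcal E)\Prob(d_{\mathcal E}\ge k)\le e^{-k^2/m}$, where $d_{\mathcal E}$ is the Hamming distance to $\mathcal E$. So with probability at least $1-\gamma-o(1)$ the configuration lies in $\mathcal G$ and within distance $\delta N$ of one in $\mathcal E$, with matrix $B'$ say. Then (\ref{eq:second}) gives $\|B-B'\|_y^2\le C\|B-B'\|_1/N\le C\gamma$. We conclude that
\[
\E\|B-\E B\|_y^2\le\E\|B-B_0\|_y^2\le C\gamma+o(1),
\]
with $C$ independent of $\gamma$.
\end{proof}

\subsection{Gaussian fluctuations}

\begin{lemma}\label{lem:clt}
Let $D$ contain $n\in\{N-1,N\}$ samples, and let $B$ be deterministic with $\|B\|\le1$. Let $\nu_x$ be the law of $(x\cdot\beta(D),\,x\cdot B\beta(D))$ at fixed $x$, and $\nu_x^G$ the Gaussian law with the same mean and covariance. Then $\bra W_1(\nu_x,\nu_x^G)\ket\to0$.
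\end{lemma}

\begin{proof}
Let $y$ be a probe, and put $f(D)=y\cdot(\beta(D)-\bar\beta)$, where $\bar\beta$ is the mean estimator for $n$ samples. Let $\sigma^2=\E_Df^2$ and $\psi(t)=\E_De^{itf}$. We first show that
\begin{equation}
\bra|\psi(1)-e^{-\sigma^2/2}|\ket\to0 .
\label{eq:cf}
\end{equation}
We use a covariance identity, as in Stein's method for functions of independent variables \cite{Chatterjee}. For symmetric functions $f_1,f_2$ of $n$ samples, the martingale decomposition gives
\begin{equation}
\Cov(f_1,f_2)=\sum_{k=1}^n\E_D\Cov_\omega\big(f_1(D_k+\omega),f_2(D_k'+\omega)\big).
\label{eq:cov}
\end{equation}
Here $D_k$ and $D_k'$ each contain $n-1$ samples. They share the first $k-1$ and are otherwise independent.

Apply Lemma \ref{lem:add} to $D_k$ and $D_k'$, with primes referring to the latter. For $|t|\le1$,
\begin{align*}
f(D_k+\omega)-f(D_k)&=b+y\cdot r,\qquad b=-\alpha\,y\cdot\Gamma x,\\
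e^{itf(D_k'+\omega)}-e^{itf(D_k')}&=e^{itf(D_k')}\big[itb'+O(b'^2+|y\cdot r'|)\big].
\end{align*}
The probe $y$ is independent of all samples, including $\omega$. So (\ref{eq:second}) and (\ref{eq:fourth}) give
\[
N\E b^2\le C,\qquad N\E b^4\to0,\qquad N\E(y\cdot r)^2\le C\E|r|^2\to0,\qquad N\E\bra b\ket_\omega^2\le C\E|\bra\alpha x\ket_\omega|^2\le C/N .
\]
By the Cauchy--Schwarz inequality it follows that
\[
N\E_D\Cov_\omega\big(f(D_k+\omega),e^{itf(D_k'+\omega)}\big)=it\,\E_D\big[e^{itf(D_k')}\,y\cdot B_ky\big]+o(1),
\qquad B_k=N\Gamma\bra\alpha\alpha'xx\T\ket_\omega\Gamma' .
\]
Here and below, $o(1)$ means a term whose absolute value, averaged over $y$, tends to zero uniformly in $k$ and $t$.

The matrix $B_k$ is stable. Indeed, $\Gamma$ and $\Gamma'$ are stable, and $N\bra\alpha\alpha'xx\T\ket_\omega$ has bounded norm. When the data are altered, the latter matrix changes in trace norm by at most $CN\bra|\Delta\alpha|+|\Delta\alpha'|\ket_\omega$. By (\ref{eq:second}),
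\[
\bra|\Delta\alpha|\ket_\omega\le C\big(N^{-1/2}|\Delta\beta|+N^{-1}\|\Delta\Gamma\|_1\big),
\]
and the right-hand side is controlled by (\ref{eq:continuity}).

Lemma \ref{lem:self} thus allows us to replace $B_k$ by $\E B_k$. Also $\E_De^{itf(D_k')}=\psi(t)+o(1)$, by (\ref{eq:basic}) and (\ref{eq:second}). Since $\psi'(t)=i\Cov(f,e^{itf})$, identity (\ref{eq:cov}) yields
\[
\psi'(t)=-t\bar\sigma^2\psi(t)+o(1),\qquad\bar\sigma^2=N^{-1}\sum_ky\cdot(\E B_k)y .
\]
The same calculation with $f_1=f_2=f$ gives $\sigma^2=\bar\sigma^2+o(1)$. So $\psi'=-t\sigma^2\psi+o(1)$, and integrating over $[0,1]$ proves (\ref{eq:cf}).

Now apply (\ref{eq:cf}) to the probes $y=t_1x+t_2B\T x$. The characteristic functions $\hat\nu_x$ and $\hat\nu_x^G$ then obey $\bra|\hat\nu_x(t)-\hat\nu_x^G(t)|\ket\to0$ for each $t\in\R^2$. Let $m_x$ be the trace of the common covariance matrix, so that $\bra m_x\ket\le C$ by (\ref{eq:basic}) and (\ref{eq:second}). Centre both laws, convolve them with $\mathcal N(0,\delta^2I)$, and use Fourier inversion inside the disc of radius $\varrho$. This gives
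\[
W_1(\nu_x,\nu_x^G)\le C\Big[\delta+\frac{m_x+\delta^2}\varrho+\varrho^3\!\int|\hat\nu_x-\hat\nu_x^G|\,e^{-\delta^2|t|^2/2}dt\Big].
\]
Average over $x$, and let $N\to\infty$, $\varrho\to\infty$ and $\delta\to0$, in this order.
\end{proof}

\section{Analysis of the variational problem}\label{app:var}

Take a triple $(\mu_0,\Xi_0,\chi_0)$ with $\Xi_0,\chi_0\ge0$, and let $v_0,h_0,\tau_0,\xi_0,\alpha_0,\kappa_0$ be its fields. Define
\begin{gather}
K=N\bra\kappa_0xx\T\ket,\qquad J=N\bra\alpha_0^2xx\T\ket,\nonumber\\
\mu_1=-N\bra\alpha_0x\ket,\qquad\chi_1=(I+K)^{-1},\qquad\Xi_1=\chi_1J\chi_1,\label{eq:image}\\
V=\tfrac12|\mu_1|^2+\tfrac12\Tr\Xi_1+N\bra\ell(\xi_0)\ket .\nonumber
\end{gather}
Solutions of (\ref{eq:RS}) are the fixed points of the map from the first triple to $(\mu_1,\Xi_1,\chi_1)$. In a regular model this map is continuous, and it always gives $|\mu_1|^2\le CN$, $0\le\chi_1\le I$ and $\|K\|,\|J\|,\|\Xi_1\|\le C$. So it has a fixed point, by Brouwer's theorem. We call the triple an \emph{approximate solution} if
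\begin{equation}
|\mu_1-\mu_0|^2+\|\Xi_1-\Xi_0\|_1+\|\chi_1-\chi_0\|_1=o(N).
\label{eq:approx}
\end{equation}

Let $d(\Xi,\Xi')$ be the minimum of $\|U-U'\|_F$ over square matrices with $UU\T=\Xi$ and $U'U'^{\mathsf T}=\Xi'$. Writing $\Xi-\Xi'=(U-U')U\T+U'(U-U')\T$ shows that
\begin{equation}
\|\Xi-\Xi'\|_1\le d(\Xi,\Xi')\big[d(\Xi,\Xi')+2\sqrt{\Tr\Xi'}\big].
\label{eq:bures}
\end{equation}

\begin{lemma}\label{lem:var}
For an approximate solution in a regular model obeying (A1) and (A2), we have $\Phi(\mu_1,\Xi_1)\le V+o(N)$ and, uniformly in $(\mu,\Xi)$,
\begin{equation}
\Phi(\mu,\Xi)\ge V+\tfrac12|\mu-\mu_1|^2+\tfrac14d(\Xi,\Xi_1)^2-o(N).
\label{eq:growth}
\end{equation}
For an exact solution, under the assumptions of Proposition \ref{prop:RS}, both bounds hold without error terms.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $v_1,h_1,\tau_1$ be the fields of $(\mu_1,\Xi_1,\chi_1)$. For any $\chi>0$ and $x\ne0$,
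\[
M(h_1,\tau)\le\ell(h_1-\tau_1\alpha_0)+\frac{\alpha_0^2\tau_1^2}{2\tau},\qquad\frac{\tau_1^2}\tau\le x\cdot\chi_1\chi^{-1}\chi_1x,
\]
where the second inequality is Cauchy--Schwarz. Since $N\bra\alpha_0^2\,x\cdot\chi_1\chi^{-1}\chi_1x\ket=\Tr(\chi^{-1}\Xi_1)$, the dependence on $\chi$ cancels in the resulting bound on $\Psi$. This leaves
\begin{equation}
\Phi(\mu_1,\Xi_1)\le\tfrac12|\mu_1|^2+\tfrac12\Tr\Xi_1+N\bra\ell(h_1-\tau_1\alpha_0)\ket .
\label{eq:upper}
\end{equation}
We note for later that (\ref{eq:upper}) remains true if $\alpha_0$ was computed from a different loss. For an exact solution the right-hand side is $V$. For an approximate one, (\ref{eq:second}) and $|v_1-v_0|^2\le|v_1^2-v_0^2|$ give $\bra|h_1-\tau_1\alpha_0-\xi_0|\ket\to0$. As $\ell$ is Lipschitz, the right-hand side is then $V+o(N)$.

\emph{Lower bound.} Replacing $\ell$ by its tangent at $\xi_0$ gives
\[
M(h,\tau)\ge\ell(\xi_0)+\alpha_0(h-\xi_0)-\tfrac12\tau\alpha_0^2 .
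\]
We use the same $g$ in $h$ and $h_0$ and integrate by parts in $g$. With (\ref{eq:approx}) and $(I+K)\Xi_1=J\chi_1$ we find
\begin{align*}
N\bra\alpha_0h\ket&=-\mu_1\cdot\mu+N\bra\kappa_0v_0v\ket,\\
N\bra\alpha_0\xi_0\ket&=-\mu_1\cdot\mu_0+\Tr(K\Xi_0)-\Tr(\chi_0J)=-|\mu_1|^2-\Tr\Xi_1+o(N).
\end{align*}
Therefore
\begin{equation}
\Psi(\mu,\Xi,\chi)\ge V+\tfrac12|\mu-\mu_1|^2+\tfrac12\Tr(\Xi+\Xi_1)+N\bra\kappa_0v_0v\ket-\tfrac12\Tr(\chi^{-1}\Xi+\chi J)-o(N).
\label{eq:lower}
\end{equation}

We next use the identity $\inf_{\chi>0}\frac12\Tr(\chi^{-1}\Xi+\chi J)=\|\Xi^{1/2}J^{1/2}\|_1$ for positive definite matrices \cite{BJL}. We need only the inequality `$\le$', which extends to singular matrices by adding $\delta I$ and letting $\delta\to0$. By polar decomposition, $\|\Xi^{1/2}J^{1/2}\|_1=\Tr(J^{1/2}U\T)$ for some $U$ with $UU\T=\Xi$.

Put $U_1=\chi_1J^{1/2}$, so that $U_1U_1\T=\Xi_1$ and $KU_1=J^{1/2}-U_1$. Since $\kappa_0\ge0$ and $v_1v=|U_1\T x|\,|U\T x|\ge x\cdot U_1U\T x$, we have
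\[
N\bra\kappa_0v_1v\ket\ge\Tr(KU_1U\T)=\Tr(J^{1/2}U\T)-\Tr(U_1U\T).
\]
Taking the supremum over $\chi$ in (\ref{eq:lower}) now gives
\[
\Phi(\mu,\Xi)\ge V+\tfrac12|\mu-\mu_1|^2+\tfrac12\|U-U_1\|_F^2-N\bra\kappa_0|v_0-v_1|v\ket-o(N).
\]
The last two terms vanish for an exact solution. Otherwise (\ref{eq:second}) and (\ref{eq:approx}) bound the first of them by $o(\sqrt N)\|U\|_F$. This is at most $\frac14\|U-U_1\|_F^2+o(N)$, since $\|U_1\|_F^2\le CN$.
\end{proof}

At an exact solution, $M(h,\tau)=\ell(\xi)+\frac12\tau\alpha^2$ and $\Tr(\chi^{-1}\Xi)=\Tr(\chi J)$, so $\Psi=V$. Together with Lemma \ref{lem:var} and the existence statement above, this proves Proposition \ref{prop:RS}.

\section{Proof of Theorems \ref{thm:value} and \ref{thm:law}}

\subsection{The true moments solve the equations approximately}

Let the model be regular. Write the data as $D+\omega$, where $D$ has $N-1$ samples. Put $\beta=\beta(D)$, $\Gamma=\Gamma(D)$ and $\hat\Gamma=\Gamma(D+\omega)$, and choose
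\[
\mu_0=\E\beta,\qquad\Xi_0=\Cov\beta,\qquad\chi_0=\E\Gamma .
\]
By (\ref{eq:basic}) we have $|\E\hat\beta-\mu_0|\le C$ and $\|\Cov\hat\beta-\Xi_0\|_1\le C\sqrt N$. Lemma \ref{lem:add} gives $\|\E\hat\Gamma-\chi_0\|_1=o(N)$.

Let $\hat\alpha=\ell'(x\cdot\hat\beta)$ and $\hat d=\ell''(x\cdot\hat\beta)$, and let $B$ be deterministic with $\|B\|\le1$. We apply Lemma \ref{lem:add}, and then Lemma \ref{lem:self} for the stable matrices $\Gamma$, $\Gamma B$ and $B\Gamma$. Up to errors that vanish in $L^2$, this gives
\begin{gather}
x\cdot\hat\beta\simeq\xi,\qquad\hat\alpha\simeq\alpha,\qquad\hat d\;x\cdot\hat\Gamma Bx\simeq\kappa\;x\cdot\chi_0Bx,\nonumber\\
x\cdot B(\hat\beta-\mu_0)\simeq x\cdot B(\beta-\mu_0)-\alpha\;x\cdot B\chi_0x,
\label{eq:cavity}
\end{gather}
with $\xi,\alpha,\kappa$ evaluated at $(x\cdot\beta,\tau_0)$. For the third relation we used $\ell''(\xi)(1-\kappa\tau)=\kappa$.

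The right-hand sides depend on $D$ only through $(x\cdot\beta,x\cdot B\beta)$. By Lemma \ref{lem:clt}, in averages over $D$ of Lipschitz functions of this pair we may treat $\beta$ as $\mathcal N(\mu_0,\Xi_0)$, even if the functions depend on $\omega$. The same is true for the product $\alpha\,x\cdot B(\beta-\mu_0)$. Indeed, its second factor has bounded second moment, so clipping that factor at level $L$ costs $O(1/L)$ and makes the product Lipschitz.

\emph{The mean.} Stationarity reads $\hat\beta=-\sum_i\hat\alpha_ix_i$, so $\E\hat\beta=-N\E[\hat\alpha x]$. Thus $\mu_1-\E\hat\beta=N\bra ex\ket$, where $e=\E_D\hat\alpha-\bra\alpha_0\ket_g$ is bounded and tends to zero in probability. By (\ref{eq:second}), $|\mu_1-\mu_0|^2=o(N)$.

\emph{The susceptibility.} From $I-\hat\Gamma=\sum_i\hat d_ix_ix_i\T\hat\Gamma$ and (\ref{eq:cavity}),
\[
\Tr B(I-\chi_0)=N\E[\hat d\;x\cdot\hat\Gamma Bx]+o(N)=\Tr(BK\chi_0)+o(N).
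\]
The supremum over $B$ gives $\|I-(I+K)\chi_0\|_1=o(N)$. Multiplying by $\chi_1$ gives $\|\chi_1-\chi_0\|_1=o(N)$.

\emph{The covariance.} Stationarity, (\ref{eq:cavity}) and Gaussian integration by parts give
\begin{align*}
\Tr(B\Xi_0)&=\E[\hat\beta\cdot B(\hat\beta-\mu_0)]+o(N)=-N\E[\hat\alpha\;x\cdot B(\hat\beta-\mu_0)]+o(N)\\
&=-N\bra\kappa_0\,x\cdot B\Xi_0x\ket+N\bra\alpha_0^2\,x\cdot B\chi_0x\ket+o(N).
\end{align*}
So $\|\Xi_0(I+K)-\chi_0J\|_1=o(N)$. Multiplying on the right by $\chi_1$ and using the previous step, we obtain $\|\Xi_1-\Xi_0\|_1=o(N)$. This proves (\ref{eq:approx}).

\subsection{Regular models}

The same replacements give
\[
\E\min H=\tfrac12\E|\hat\beta|^2+N\E\,\ell(x\cdot\hat\beta)=V+o(N).
\]
By Lemma \ref{lem:var} this equals $\inf\Phi+o(N)$. Adding a sample $\omega$ to $D$ raises the minimal cost by an amount between $0$ and $\ell(x\cdot\beta(D))$, which has bounded second moment. The Efron--Stein inequality then gives $\operatorname{Var}(\min H)\le CN$, and Theorem \ref{thm:value} follows.

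Part (i) of Theorem \ref{thm:law} follows from (\ref{eq:growth}), (\ref{eq:bures}) and (\ref{eq:approx}). Part (ii) follows from (i), Lemma \ref{lem:clt} and (\ref{eq:second}). For (iii), put $\Theta=\bra\phi(x\cdot\hat\beta,\omega)\ket$, whose mean is given by (ii). It is a $C/\sqrt N$-Lipschitz function of $\hat\beta$, so the matrix $\Theta I$ is stable by (\ref{eq:continuity}). Lemma \ref{lem:self}, with $y$ uniform on the unit sphere, gives $\operatorname{Var}\Theta\to0$.

\subsection{General models}\label{app:truncate}

For $L\ge1$ let $\ell^L(\xi)=\inf_{\xi'}[\ell(\xi')+L|\xi-\xi'|]$. This function is convex, nonnegative and $L$-Lipschitz. Let $\rho(u)=\frac14L^2\cosh^{-2}(L^2u/2)$, a probability density with $|\rho'|\le L^2\rho$ and $\int|u|\rho\,du\le2L^{-2}$. Define
\[
\tilde\ell=1\{|x|\le L\}\,(\ell^L*\rho),\qquad e=\ell-1\{|x|\le L\}\,\ell^L\ \ge0 .
\]
Then
\begin{equation}
\tilde\ell-2/L\le\ell\le\tilde\ell+e .
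\label{eq:sandwich}
\end{equation}
Tildes will refer to the model with loss $\tilde\ell$. Setting $x=0$ when $|x|>L$ changes neither its cost nor its variational problem, and makes it regular. In this subsection constants $C$ do not depend on $L$, and $o(N)$ refers to fixed $L$.

We need two properties of $e$. First, if $\ell(\xi+1)+\ell(\xi-1)\le L$, then the slopes of $\ell$ at $\xi$ have modulus at most $L$, so $\ell^L(\xi)=\ell(\xi)$. Hence $e(\xi)\le L^{-1}\ell(\xi)\,[\,|x|+\ell(\xi+1)+\ell(\xi-1)]$. With (A1) and (A2) this gives
\begin{equation}
\bra e(x\cdot\beta)\ket\le L^{-1}\exp[C(1+|\beta|^2/N)].
\label{eq:e1}
\end{equation}
Second,
\begin{equation}
\text{if }\xi=h-\tau\tilde\ell'(\xi)\text{ with }\tau\ge0,\text{ then }e(\xi)\le e(h).
\label{eq:e2}
\end{equation}
This is trivial if $|x|>L$ or $e(\xi)=0$. Otherwise the slopes of $\ell$ at $\xi$ all exceed $L$, or all lie below $-L$. In the first case, $\ell^L$ has slope $L$ on $[\xi,\infty)$ and $e$ increases there. Since $\rho$ is even, $\tilde\ell'(\xi)\ge0$, so $h\ge\xi$. The second case is symmetric.

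\emph{Comparison of the estimators.} Let $\tilde\beta$ minimize $\tilde H$, and let $\tilde\beta_{-i}$ be the minimizer without sample $i$. Subtracting the two stationarity conditions gives $\tilde\beta-\tilde\beta_{-i}=-\tilde\ell_i'(x_i\cdot\tilde\beta)\,\bar\Gamma x_i$, where $\bar\Gamma>0$ is the inverse of an averaged Hessian. So (\ref{eq:e2}) gives $e_i(x_i\cdot\tilde\beta)\le e_i(x_i\cdot\tilde\beta_{-i})$.

For a suitable $C$, the event $\mathcal G=\{\sum_j\ell_j(0)\le CN\}$ has probability $1-O(1/N)$, and on it $|\tilde\beta_{-i}|^2\le CN$ by (\ref{eq:basic}). Since $\tilde\beta_{-i}$ is independent of sample $i$, inequality (\ref{eq:e1}) gives $\E[1_{\mathcal G}\sum_ie_i(x_i\cdot\tilde\beta)]\le CN/L$. By (\ref{eq:sandwich}) and strong convexity,
\[
\min\tilde H-2N/L\le\min H\le\min\tilde H+\sum_ie_i(x_i\cdot\tilde\beta)-\tfrac12|\tilde\beta-\hat\beta|^2 .
\]
Outside $\mathcal G$ we bound both minima and both squared norms by $C(N+\sum_j\ell_j(0))$, which contributes $o(N)$ on average. Hence
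\begin{equation}
\E|\min H-\min\tilde H|+\E|\hat\beta-\tilde\beta|^2\le CN/L+o(N).
\label{eq:comp1}
\end{equation}

\emph{Comparison of the variational problems.} By (\ref{eq:sandwich}), $\Phi\ge\tilde\Phi-2N/L$. Let $(\tilde\mu,\tilde\Xi,\tilde\chi)$ solve (\ref{eq:RS}) for $\tilde\ell$, with cavity field $\tilde h$. Then
\[
|\tilde\mu|^2+\Tr\tilde\Xi\le2\min\tilde\Phi\le2\tilde\Phi(0,0)\le CN,
\]
and $\|\tilde\Xi\|$ is bounded at fixed $L$. From (\ref{eq:upper}), (\ref{eq:sandwich}) and (\ref{eq:e2}) we get $\Phi(\tilde\mu,\tilde\Xi)\le\min\tilde\Phi+N\bra e(\tilde h)\ket$.

We may write $\tilde h=x\cdot b$, with $b\sim\mathcal N(\tilde\mu,\tilde\Xi)$ independent of $\omega$. For large $N$, the average of $\exp(C|b|^2/N)$ is at most $\exp(2C|\tilde\mu|^2/N)\det(I-4C\tilde\Xi/N)^{-1/2}$, which is bounded independently of $L$. So (\ref{eq:e1}) gives
\begin{equation}
|\inf\Phi-\min\tilde\Phi|\le CN/L\qquad\text{for large }N.
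\label{eq:comp2}
\end{equation}

\emph{Conclusion.} Theorem \ref{thm:value} follows from the regular case, (\ref{eq:comp1}) and (\ref{eq:comp2}), on letting $N\to\infty$ and then $L\to\infty$.

If $\Phi(\mu,\Xi)\le\inf\Phi+o(N)$, then $\tilde\Phi(\mu,\Xi)\le\min\tilde\Phi+CN/L+o(N)$. By (\ref{eq:growth}) and (\ref{eq:bures}),
\[
|\mu-\tilde\mu|^2+\|\Xi-\tilde\Xi\|_1\le CNL^{-1/2}+o(N).
\]
By (\ref{eq:comp1}), the means and covariances of $\hat\beta$ and $\tilde\beta$ obey the same bound, and $\E|x\cdot(\hat\beta-\tilde\beta)|\le CL^{-1/2}+o(1)$ for a fresh $x$. Fresh samples with $|x|>L$ have probability at most $CL^{-2}$. They contribute at most $C/L$ to (ii) and (iii), by the Cauchy--Schwarz inequality. Theorem \ref{thm:law} thus follows from the regular case in the same double limit. \qed

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

Put $P=xx\T$. Solving the least squares problem and averaging over the outcomes gives
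\[
2\,\E\min H=N-p+\E\Tr\Big(I+t\sum_iP_i\Big)^{-1}.
\]
Let $\chi$ solve (\ref{eq:linear}) with $\Sigma=1$, and put $Y=\chi/t$. Here $\mu=0$, and the terms of $\Psi$ that contain $\Xi$ cancel. By Proposition \ref{prop:RS} and (\ref{eq:linear}),
\[
2\inf\Phi=N\bra(1+\tau)^{-1}\ket=N-p+\Tr Y,\qquad Y=I-tN\Big\bra\frac P{1+t\,x\cdot Yx}\Big\ket Y .
\]
We compare the expansions of these two expressions in $t$.

For a partition $\pi$ of $\{1,\ldots,k\}$ into $|\pi|$ blocks, let $m_\pi=N^{|\pi|}\E\Tr(P_{\pi(1)}\cdots P_{\pi(k)})$, where $\pi(j)$ labels the block of $j$. We claim that $m_\pi=O(N)$ for $k\le5$. Averaging over the singleton blocks replaces each of them by the bounded matrix $N\bra P\ket$, and at most two blocks remain. If at most one remains, the claim is immediate. If two remain, the trace is a product of bounded factors, at least two of which have the form $x\cdot Bx'$ with $\|B\|\le C$. Its average is then $O(1/N)$, which proves the claim.

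A partition $\pi$ occurs $N^{|\pi|}(1+O(1/N))$ times in the expansion of $(\sum_iP_i)^k$. So $\E\Tr(\sum_iP_i)^k=\sum_\pi m_\pi+O(1)$. Expanding the resolvent to fourth order, with the remainder bounded by the fifth moment, gives
\[
\E\Tr\Big(I+t\sum_iP_i\Big)^{-1}=p+\sum_{k=1}^4(-t)^k\sum_\pi m_\pi+O(Nt^5)+O(1).
\]

For complex $t$ in a disc whose radius does not depend on $N$, the right-hand side of the equation for $Y$ is a contraction on $\{\|Y\|\le2\}$. So $Y$ is analytic and bounded there, and its Taylor remainder after fourth order has norm $O(t^5)$. The equation can be written as
\[
Y=I+N\sum_{m\ge1}(-t)^m\bra(PY)^m\ket .
\]
This is the recursion that builds a non-crossing partition from the block containing $1$, of size $m$, and non-crossing partitions of the $m$ gaps after its elements. Hence the coefficient of $(-t)^k$ in $\Tr Y$ is the sum of $m_\pi$ over non-crossing $\pi$. For $k\le4$ the only crossing partition is $\{\{1,3\},\{2,4\}\}$, and for it $m_\pi=N^2\bra(x\cdot x')^4\ket=N\varepsilon$. This proves (\ref{eq:gap}).

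If (A3) fails then $\limsup\varepsilon>0$, so for every small $t$ the right-hand side of (\ref{eq:gap}) is not $o(N)$. It remains to transfer this to the regular loss $\tilde\ell$ of Appendix \ref{app:truncate}, for some large $L$. It is enough to verify (\ref{eq:comp1}) and (\ref{eq:comp2}). Their proofs did not use (A3). They used (A2) only to bound $\bra\ell(0)^2\ket$, and to bound $\E e_i(x_i\cdot\tilde\beta_{-i})$ and $\bra e(\tilde h)\ket$ by $C/L$. For large $L$ we now have $e(\xi)\le|\xi-s|^3/L$. So we need third moments of $x_i\cdot\tilde\beta_{-i}$ and $\tilde h$ that are bounded uniformly in $L$ and $N$.

The loss $\tilde\ell$ is an even function of $\xi-s$, with $0\le\tilde\ell''\le1$. Given the covariates, $\tilde\beta_{-i}$ is therefore an odd function of the Gaussian outcomes. Its Jacobian is $(2\eta I+X\T GX)^{-1}X\T G$, where $X$ has rows $x_j$, $j\neq i$, and $G$ is diagonal with $0\le G\le I$. This matrix has norm at most $\sqrt t$, so Gaussian concentration bounds the moments of $x_i\cdot\tilde\beta_{-i}$.

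Finally, $\tilde\mu=0$ by symmetry and uniqueness. The bound $|\tilde\alpha|\le|\tilde h-s|$, inserted in (\ref{eq:RS}), gives $\|\tilde\Xi\|\le Ct^2(1+\|\tilde\Xi\|)$. For small $t$ we get $\|\tilde\Xi\|\le1$, so $\tilde h$ has bounded moments as well. \qed

\section{Proof of Theorem \ref{thm:logistic}}

The logistic model is regular, with constants that do not depend on $\beta^\star$. The weights $\kappa$, $\alpha^2$ and $c=\alpha[\tanh(x\cdot b)-s]$ are bounded. As in Appendix \ref{app:var}, Brouwer's theorem gives a solution of (\ref{eq:logistic}), and every solution has $\|Q\|,\|\Xi\|,\|\chi\|,\|\chi^{-1}\|\le C$. Let $\bar K$, $\bar J$ and $\bar G$ be the matrices $N\bra\!\bra\,\cdot\;xx\T\ket\!\ket$ with these three weights, so that $(I+\bar K)Q=\bar G$.

We show that $(Qb,\Xi,\chi)$ is an approximate solution for the model with $\beta^\star=b$, with probability tending to one. At fixed $x$ and $b$, the average of $\alpha$ over $s$ and $g$ is $f_x(b)=\varphi_x(x\cdot b,\,x\cdot Qb)$, where
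\[
\varphi_x(y,m)=\sum_sp(s|y)\,\bra\alpha(m+vg,\tau)\ket_g .
\]
The first two derivatives of $\varphi_x$ are uniformly bounded. The averages of $\kappa$ and $\alpha^2$ have the same form, with uniformly bounded first derivatives.

Let $\varrho=|x\cdot x'|+|x\cdot Qx'|+|x'\cdot Qx|+|x\cdot QQ\T x'|$. By (\ref{eq:second}) and (\ref{eq:fourth}) we have $N\bra\varrho^2\ket\le C$ and $N\bra\varrho^4\ket\to0$. Hence $N\bra\varrho^3\ket\to0$.

Let $b_u=ub+\sqrt{1-u^2}\,b'$, with $b'$ an independent copy of $b$, and let $F(u)=\E[f_x(b)f_{x'}(b_u)]$. Gaussian integration by parts gives
\[
F^{(k)}(u)=S^{2k}\,\E[\nabla^kf_x(b)\cdot\nabla^kf_{x'}(b_u)],\qquad\text{so}\quad|F^{(k)}|\le C\varrho^k\quad(k=1,2).
\]
The function $f_x$ is odd in $b$, so we can write $f_x(b)=(\E\nabla f_x)\cdot b+r_x(b)$, with $r_x$ orthogonal to affine functions. Then $\E r_xr_{x'}=F(1)-F(0)-F'(0)=O(\varrho^2)$, and
\[
\E\big|N\bra r_xx\ket\big|^2=N^2\bra(x\cdot x')\,\E r_xr_{x'}\ket\le CN^2\bra\varrho^3\ket=o(N).
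\]
Since $\partial_y\log p(s|y)=s-\tanh y$, the derivatives $\partial_y\varphi_x$ and $\partial_m\varphi_x$ are the averages of $-c$ and $\kappa$ over $s$ and $g$. The vector $\mu_1$ of (\ref{eq:image}) is therefore
\[
\mu_1=-N\bra f_x(b)x\ket=(\bar G-\bar KQ)b-N\bra r_xx\ket=Qb-N\bra r_xx\ket .
\]

For the averages of $\kappa$ and $\alpha^2$, the bound with $k=1$ shows that their covariances at $x$ and $x'$ are $O(\varrho)$. So the matrices $K$ and $J$ of (\ref{eq:image}) obey
\[
\E\|K-\bar K\|_F^2+\E\|J-\bar J\|_F^2\le CN^2\bra(x\cdot x')^2\varrho\ket=o(N).
\]
Since $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_F$, condition (\ref{eq:approx}) holds uniformly on a set of vectors $b$ whose probability tends to one. Along any sequence from these sets, Lemma \ref{lem:var} shows that $(\mu_1,\Xi_1)$ minimizes $\Phi$ up to $o(N)$. Theorem \ref{thm:law}(i) now gives the first claim.

For the second claim, note that $\alpha$ and $\tanh(x\cdot b)-s$ both have the sign of $-s$. So $c$ is a continuous and strictly positive function of $(x\cdot b,h,\tau,s)$. At fixed $x$, the variables $x\cdot b$ and $h$ are centred Gaussians of bounded variance, and $\tau$ is bounded. The average of $c$ at fixed $x$ is thus at least $1/C$, which gives $\bar G\ge A/C$. If $\|A^{-1}\|\le C$, then $Q^{-1}=\bar G^{-1}\chi^{-1}$ has bounded norm, and the statement on $Q^{-1}\hat\beta$ follows from the first claim. \qed

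\end{document}
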